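# Computing Projections on Base Polytopes: A Short Proof for Inc-Fix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Inc-Fix algorithm of Gupta, Goemans and Jaillet (2016) minimizes a separable convex function over the base polytope of a polymatroid. We give a short, self-contained proof of its correctness. The original proof identifies the level sets of the final gradient, shows that they are tight, and appeals to Edmonds' greedy algorithm. We replace these steps by a single sum that cannot decrease while the algorithm runs. At termination, the nonnegativity of this sum is the first-order optimality condition. The only fact used about polymatroids is that a union of tight sets is tight.

**Keywords:** Bregman projections, polymatroids, separable convex minimization, online mirror descent

## 1. Introduction

When the pure strategies in a zero-sum game are spanning trees, or more generally bases of a matroid, a mixed strategy can be described by a point in a base polytope. Online mirror descent approximates an equilibrium of such a game at the price of one Bregman projection per round. For the usual mirror maps, this projection has the form

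$$\min_{z\in B(f)} \; h(z)=\sum_{e\in E}h_e(z(e)),$$

where $B(f)$ is the base polytope of a polymatroid and each $h_e$ is convex.

Gupta, Goemans and Jaillet (2016) introduced Inc-Fix for this problem. The algorithm raises the coordinates of smallest derivative, and fixes each one when a constraint blocks it. Their main theorem (in Section 4.1 of their paper) says that the point obtained is the minimizer.

**Contribution:** We prove this theorem from one loop invariant. Let $x$ be the current point, $T(x)$ its maximal tight set, and $\lambda$ the smallest derivative among the coordinates not yet fixed. Then for every feasible $z$,

$$\sum_{e\in T(x)}\big(h_e'(x(e))-\lambda\big)\big(z(e)-x(e)\big)\;\ge\;0 .$$

One identity shows that each step preserves this inequality. At the end $T(x)=E$, and for a base $z$ the inequality becomes $\nabla h(x)^T(z-x)\ge 0$.

**Comparison of proofs.** The original proof first derives a characterization of the minimizer from the greedy algorithm: every sublevel set of the gradient must be tight. It then verifies this through eleven claims, which match the sets fixed by the algorithm with the level sets of the final gradient. Tightness requires a lemma on deleting zero coordinates from tight sets, and is argued separately for the two starting points.

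We keep only three elementary observations about a run, listed as (i)–(iii) below. The tight sets in our invariant are the sets $T(x)$, which are tight by construction. We therefore need no characterization of the minimizer, no greedy theorem, no level sets and no deletion lemma, and one argument serves both starting points.

Section 2 discusses earlier work and Section 3 sets up notation. Section 4 contains the algorithm, the theorem and its proof. Appendix A treats a degenerate case in which no base lies in the domain of $h$.

## 2. Related work

Inc-Fix extends the monotone algorithm of Fujishige (1980) for lexicographically optimal bases. It is also a continuous counterpart of the greedy allocation procedure of Federgruen and Groenevelt (1986). Strictly convex objectives are considered in the thesis of Gupta (2017), so we claim no novelty for allowing them.

Algorithms for this problem are commonly analyzed through a structural description of the optimum. One such description uses exchangeable pairs (Groenevelt (1991); Fujishige (2005), Theorem 8.1). Another is the tightness of gradient level sets, used by Gupta et al. (2016) and by Moondra et al. (2021). Klimm et al. (2026, Proposition 3.1) give a description of the second kind for their water-filling algorithm with quadratic objectives. Our proof uses neither.

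The ingredients of our invariant are classical. Adding up its increments is a summation by parts along a chain of tight sets, the device behind the duality proof of the greedy algorithm (Edmonds (1970)). The extra terms that arise are the usual multipliers for nonnegativity constraints. Our contribution is to apply these to the chain of maximal tight sets that Inc-Fix itself generates. We are not aware of an earlier analysis of the algorithm along these lines.

## 3. Preliminaries

Let $E$ be a set of $n\ge1$ elements. We write $x(S)=\sum_{e\in S}x(e)$, and $\chi(S)$ for the indicator vector of $S$. Let $f:2^E\to\mathbb R$ be monotone and submodular with $f(\emptyset)=0$, and put

$$P(f)=\{x\in\mathbb R_+^E: x(S)\le f(S)\ \ \forall S\subseteq E\},\qquad B(f)=\{x\in P(f):x(E)=f(E)\}.$$

Points of $B(f)$ are called *bases*. A set $S$ is *tight* for $x\in P(f)$ if $x(S)=f(S)$. If $S$ and $S'$ are tight, then so is their union, because

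$$x(S\cup S')=f(S)+f(S')-x(S\cap S')\ge f(S)+f(S')-f(S\cap S')\ge f(S\cup S').$$

Hence there is a largest tight set, denoted $T(x)$.

Throughout, $h(x)=\sum_e h_e(x(e))$ is differentiable and strictly convex on an open convex set $\mathcal D\subseteq\mathbb R^E$, and $\nabla h(\mathcal D)=\mathbb R^E$. Thus each $h_e'$ is a strictly increasing map onto $\mathbb R$ from an open interval $I_e$, the projection of $\mathcal D$ on coordinate $e$. Consequently $(\nabla h)^{-1}:\mathbb R^E\to\mathcal D$ acts on each coordinate by a continuous, strictly increasing function.

## 4. Convex Minimization by Inc-Fix

We write the two nested loops of the original algorithm as one loop, whose iterations we call *passes*. The operations and their order are unchanged. A minimum over the empty set is $+\infty$.

> **Algorithm 1: Inc-Fix** (Gupta et al. (2016))
>
> Set $x\leftarrow x^{(0)}$ and $N\leftarrow E$. While $N\neq\emptyset$, perform the following pass.
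>
> 1. Let $\lambda=\min_{e\in N}h_e'(x(e))$ and $M=\{e\in N:h_e'(x(e))=\lambda\}$.
> 2. (*Fix*) If $M\cap T(x)\ne\emptyset$, set $N\leftarrow N\setminus(M\cap T(x))$.
> 3. (*Increase*) Otherwise, write $x_\delta=(\nabla h)^{-1}(\nabla h(x)+\delta\chi(M))$, let
> $$\epsilon_1=\sup\{\delta\ge0:x_\delta\in P(f)\},\qquad \epsilon_2=\min_{e\in N\setminus M}h_e'(x(e))-\lambda,$$
> and set $x\leftarrow x_{\min(\epsilon_1,\epsilon_2)}$.
>
> Return $x^*=x$.

Since $x_\delta$ is continuous and nondecreasing in $\delta$, it lies in $P(f)$ for all finite $\delta$ with $0\le\delta\le\epsilon_1$.

**Choice of starting point:** The point $x^{(0)}\in P(f)\cap\mathcal D$ satisfies either $x^{(0)}=0$ or $\nabla h(x^{(0)})=c\,\chi(E)$ for some $c\in\mathbb R$. The first choice is used for Euclidean projections and the second for entropic ones.

**Theorem 1** (Gupta et al. (2016)). *Let $f$ and $h$ be as in Section 3, with $B(f)\cap\mathcal D\ne\emptyset$. From either starting point, Inc-Fix stops after at most $3n$ passes and returns the unique minimizer of $h$ over $B(f)$.*

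The original statement assumes strong convexity and $P(f)\subseteq\overline{\mathcal D}$, neither of which we need. It leaves $B(f)\cap\mathcal D\neq\emptyset$ implicit, since otherwise $h$ is not defined at any base. Appendix A covers that case as well.

**Key idea:** We account for an element when it enters $T(x)$, which may be well before the algorithm fixes it. At that moment its derivative is at least $\lambda$, and can exceed $\lambda$ only if its value is zero. No feasible point has a smaller value there, so the excess works in our favor.

We first record three properties of a run.

**(i)** *The point $x$ stays in $P(f)\cap\mathcal D$, the set $T(x)$ only grows, and coordinates in $T(x)$ never change again.* Indeed, $x$ changes only by raising coordinates outside $T(x)$, with a step of at most $\epsilon_1$.

**(ii)** *The level $\lambda$ never decreases, and an element of $M$ stays in $M$ until it is fixed.* An Increase raises the derivatives on $M$ equally, without overtaking any other derivative on $N$. A Fix only deletes elements from $N$.

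**(iii)** *If $e\in N\setminus M$, then $x(e)=0$.* By (ii), $e$ has never been in $M$, so $x(e)=x^{(0)}(e)$. A constant initial gradient would have put $e$ in $M$ in the first pass, so $x^{(0)}=0$.

The theorem rests on the following invariant.

**Lemma 2.** *Let $z\in P(f)$. At step 1 of every pass,*

$$\Phi:=\sum_{e\in T(x)}\big(h_e'(x(e))-\lambda\big)\big(z(e)-x(e)\big)\;\ge\;0 .$$

**Proof.** Write $T=T(x)$, and let $T^-,\lambda^-,\Phi^-$ be the values at step 1 of the preceding pass. For the first pass, take $T^-=\emptyset$, $\lambda^-=\lambda$ and $\Phi^-=0$. By (i), $T^-\subseteq T$ and $x$ is unchanged on $T^-$. Since $x(T^-)=f(T^-)$,

$$\Phi-\Phi^-=(\lambda-\lambda^-)\big(f(T^-)-z(T^-)\big)+\sum_{e\in T\setminus T^-}\big(h_e'(x(e))-\lambda\big)\big(z(e)-x(e)\big).\tag{1}$$

The first term is nonnegative by (ii) and the feasibility of $z$. All elements fixed so far lie in $T^-$, so each $e\in T\setminus T^-$ is in $N$. If $e\in M$, its summand is zero. If $e\notin M$, the first factor is positive, and the second equals $z(e)\ge0$ by (iii). Hence $\Phi\ge\Phi^-$, and the lemma follows by induction. ∎

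**Proof of Theorem 1.**

*Every step has finite length.* Consider an Increase with $\epsilon_2=\infty$. Then $M=N$, so $T:=T(x)$ equals $E\setminus N$. Take $z\in B(f)\cap\mathcal D$. For large $\delta$ we have $x_\delta(e)>z(e)$ for all $e\in N$, while $x_\delta(T)=f(T)\ge z(T)$. Thus $x_\delta(E)>z(E)=f(E)$, and $\epsilon_1<\infty$.

*Termination.* There are at most $n$ Fixes. After an Increase by $\epsilon_1$, some set meeting $M$ is tight, since otherwise continuity would allow a larger $\delta$. By (ii), the next pass is then a Fix. An Increase by $\epsilon_2$ brings a new element into $M$, which by (ii) happens at most $n$ times. So there are at most $3n$ passes.

*Optimality.* The last pass is a Fix that empties $N$. In this pass $x=x^*$ and $T(x^*)=E$, so $x^*\in B(f)$. For any $z\in B(f)$ we have $z(E)=x^*(E)$, so $\lambda$ cancels in Lemma 2, leaving $\nabla h(x^*)^T(z-x^*)\ge0$. By strict convexity, every base $z\ne x^*$ in $\mathcal D$ satisfies

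$$h(z)>h(x^*)+\nabla h(x^*)^T(z-x^*)\ge h(x^*).$$

The same inequality holds for bases on the boundary of $\mathcal D$ if each $h_e$ is extended by its limits, as in $0\ln0=0$. ∎

**Example.** Let $E=\{1,2,3\}$ and $f(S)=\min(|S\cap\{1,2\}|,1)+|S\cap\{3\}|$. Take $h(x)=\frac12\|x-y\|^2$ with $y=(0,-3,-1)$, and start from $0$. The algorithm fixes the elements in the order $1,3,2$ and returns $x^*=(1,0,1)$, with gradient $(1,3,2)$.

The original proof must show that the chain $\{1\}\subset\{1,3\}\subset E$ is tight. Ours uses the chain $\{1,2\}\subset E$ of maximal tight sets met during the run. Element $2$ enters $T(x)$ at level $1$, with derivative $3$ and value $0$. For a base $z$, summing (1) over all passes gives

$$\nabla h(x^*)^T(z-x^*)=\big(1-z(1)-z(2)\big)+2z(2)\ge0 .$$

## Appendix A. When No Base Lies in the Domain

This appendix is not needed for Theorem 1. The original hypothesis $P(f)\subseteq\overline{\mathcal D}$ allows $B(f)\cap\mathcal D=\emptyset$. An example is $n=1$, $f(E)=1$ and $h(t)=t\ln t+(1-t)\ln(1-t)$ on $(0,1)$.

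In such a case the run cannot end normally, because its output would lie in $B(f)\cap\mathcal D$. The bound on the number of passes still applies, so the run reaches an Increase with $\epsilon_1=\epsilon_2=\infty$. Lemma 2 holds up to and including that pass, and it shows that the limit of this last step solves the problem.

**Lemma 3.** *Suppose that $P(f)\subseteq\overline{\mathcal D}$ and that an Increase has $\epsilon_1=\epsilon_2=\infty$. Then $\bar x=\lim_{\delta\to\infty}x_\delta$ is a base, all bases agree with $\bar x$ on $N$, and $\bar x$ is the unique minimizer of $\sum_{e\notin N}h_e(z(e))$ over $B(f)$.*

**Proof.** As before, $M=N$ and $T:=T(x)=E\setminus N$. The points $x_\delta$ increase within the compact set $P(f)$, so they converge to some $\bar x\in P(f)$. We have $\bar x=x$ on $T$, and $\bar x(e)=\sup I_e$ for $e\in N$.

A base exists, since at a point of $P(f)$ with largest coordinate sum every element lies in a tight set. Let $z$ be any base. Since $z\in\overline{\mathcal D}$, we have $z\le\bar x$ on $N$. Also $z(T)\le f(T)=\bar x(T)$. Therefore

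$$f(E)=z(E)\le\bar x(E)\le f(E),$$

and equality holds throughout. So $\bar x$ is a base, $z=\bar x$ on $N$, and $z(T)=x(T)$. The last equality cancels $\lambda$ in Lemma 2, which gives

$$\sum_{e\in T}h_e'(\bar x(e))\big(z(e)-\bar x(e)\big)\ge0.$$

Strict convexity completes the proof. ∎
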